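# TWO SENSORS IDENTIFY INTERMITTENT TEMPORAL LATENT PROCESSES OF ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability results for nonlinear latent dynamics usually assume an injective mixing function, and so need at least as many sensors as latent factors. We show that intermittence removes this requirement. Suppose that $N$ interacting factors switch on and off according to an unobserved process with unknown law. Under explicit conditions, the law of a two-dimensional observation sequence determines $N$, the nonlinear mixing function and every transition mechanism, up to one permutation and component-wise transformations. The conclusion includes the states in which all $N$ factors are active. Our first route is nonparametric and covers generic transitions on every causal graph with self-loops. Our second route works within the class of Gaussian innovations and covers every analytic drift that is nonsingular at the origin, whatever its feedback structure. The conditions on the mixing function are generic for two sensors. With one sensor, the nonparametric statement is false.

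## 1 INTRODUCTION

Many systems have far more moving parts than measurements. A production line with dozens of components may be monitored through two quality scores. Temporal representation learning has little to say about such systems, because its guarantees usually begin by inverting the mixing function (Yao et al., 2022). Li et al. (2025) introduced *intermittent temporal latent processes*, in which an unknown subset of factors is missing at each step. Their identifiability results treat intermittence as a difficulty to overcome, and they keep injectivity with $K\ge N$ sensors.

We ask whether intermittence can replace injectivity. There are two difficulties. (1) Once more than $K$ factors are active, a typical reading is compatible with a continuum of latent values. (2) Different supports then produce overlapping distributions, so a reading does not even reveal how many factors are active.

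Earlier work avoids these difficulties. Chen et al. (2024) allow non-invertible mixing, but require the state to be a function of recent observations. Xu et al. (2024) treat unknown masks under injective linear or piecewise linear mixing. Li, Zhang & Zheng (2026) identify the structural roles of factors when the mixing function is an embedding. Gao & Sick (2026) use visibility patterns for identification, with known masks and an injective full view. In source separation, Puigt et al. (2012) and Ehsandoust et al. (2016) exploit the moments when a single source is active. Those moments alone do not determine a general mixing function on states with many active sources.

We prove that **two sensors suffice for every $N$**. Theorem 1 identifies the factors. Theorem 2 identifies the entire mixing function and all transitions in a nonparametric class. Theorem 3 does so for Gaussian innovations, under a rank condition that permits arbitrary feedback. Theorem 4 verifies the assumptions for two sensors, and Theorem 5 shows what fails for one. To our knowledge, these are the first such guarantees for intermittent processes whose state cannot be recovered from the observations.

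The main idea is an induction over supports. If $k$ latent quantities were known, two sensors would resolve one more factor, since the possible readings would lie on curves in the plane. Temporal dependence lets us condition on those quantities at the level of distributions, although they are never observed.

Several tools are borrowed. Single-source curves come from the source separation literature above. Completeness is a standard identification device (Newey & Powell, 2003; Hu & Shum, 2012). We compare likelihood ratios and cancel Gaussian noise as in Khemakhem et al. (2020) and Gao & Sick (2026). Our genericity arguments follow ideas of Sauer et al. (1991), Barański et al. (2020) and Andrews (2017).

## 2 PROBLEM SETTING

A state consists of a support $S\subseteq[N]$ and the values of the factors in $S$. Let $\mathcal S$ be the family of possible supports. The state space is the disjoint union $\mathcal Z=\bigsqcup_{S\in\mathcal S}\mathbb R^S$, and we call each $\mathbb R^S$ a *stratum*. The only point of $\mathbb R^\emptyset$ is the *rest state* $\mathbf o$. For $y\in\mathbb R^N$, the state $y^S$ keeps the coordinates in $S$. Starting from $z_0=\mathbf o$, the data are generated for $t=1,\dots,T$ by

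$$y_t^i=f_i(z_{t-1},\epsilon_t^i),\qquad z_t=y_t^{s_t},\qquad x_t=g(z_t)\in\mathbb R^K. \tag{1}$$

The $\epsilon_t^i$ are independent standard normal variables. A missing factor affects neither the reading nor the next state. We write $p_i(\cdot|z)$ for the density of $f_i(z,\epsilon)$, and put $P_C(\cdot|z)=\bigotimes_{i\in C}p_i(\cdot|z)$ and $P=P_{[N]}$. The restriction of $g$ to $\mathbb R^{\{i\}}$ is denoted by $g_i$.

We take the supports $s_{1:T}$ to be random and independent of the noises. Their law $\pi$ may be nonstationary, non-Markov and dependent across factors. Only $x_{1:T}$ is observed, and all of $N,\mathcal S,\pi,f,g$ are unknown. A process with another start can be conditioned on a visit to rest, which is an observable event under our assumptions.

**Definition 1 (Observational Equivalence).** *A learned model $(\hat N,\hat{\mathcal S},\hat\pi,\hat f,\hat g)$ of the form (1) is observationally equivalent to the true model if the two give $x_{1:T}$ the same law.*

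**Definition 2 (Component-wise Equivalence).** *Suppose $\hat N=N$. Given a permutation $\sigma$ and $C^1$ diffeomorphisms $h_i$ of $\mathbb R$, let $h$ send the value $u$ of factor $i$ to the value $h_i(u)$ of factor $\sigma(i)$. The models are component-wise equivalent if, for some such $h$, we have $\hat{\mathcal S}=\sigma(\mathcal S)$ and*

$$\hat g(h(z))=g(z),\qquad \hat P(\cdot|h(z))=h_\#P(\cdot|z) \tag{2}$$

*for every $z\in\mathcal Z$. Here $h_\#$ denotes the push-forward.*

One map $h$ serves all times and supports, so Eq. 2 also identifies the time-delayed causal graph. If $g$ is injective, it gives the usual conclusion $\hat z_t=h(z_t)$.

## 3 IDENTIFIABILITY THEORY

We first identify the states with at most one active factor. We then reach all other states, by a forward induction in Section 3.2 and a backward induction in Section 3.3.

### 3.1 IDENTIFIABILITY OF THE FACTORS

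**Theorem 1.** *Let $T\ge2$, and let two observationally equivalent models both satisfy:*

- *i (Smoothness and positivity): $g$ is $C^1$ on each stratum. Each $p_i(\cdot|z)$ is positive a.e. and depends continuously on $z$ in $L^1$.*
- *ii (Intermittence): $\mathcal S$ contains $\emptyset$ and all singletons. Every sequence in $\mathcal S^T$ has positive probability.*
- *iii (Distinct directions): Any two columns of the Jacobian $J_g$ are linearly independent a.e. on each stratum. Each $g_i$ has a nowhere vanishing derivative, and $|g_i(u)|\to\infty$ as $|u|\to\infty$. If $g_i(u)=g_j(v)$ with $(i,u)\ne(j,v)$, then $g_i'(u)$ and $g_j'(v)$ are linearly independent.*

*Then $\hat N=N$, and there is an $h$ for which Eq. 2 holds at every state with at most one active factor.*

**Proof sketch** A reading has one atom, produced by the rest state. The one-dimensional part of its law lies on $N$ curves, which their tangents separate. Conditioning the next reading to lie on the $i$-th curve reveals $p_i$. Appendix B.1 gives the proof.

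**Remarks** The first part of assumption iii is the nonlinear form of the non-collinearity condition in overcomplete ICA (Eriksson & Koivunen, 2004). Assumption ii does not require sparse activity. All factors may be active with probability arbitrarily close to one.

### 3.2 COMPONENT-WISE IDENTIFIABILITY WITH NONPARAMETRIC TRANSITIONS

A family of densities is *boundedly complete* if every bounded measurable function that integrates to zero against all of them vanishes a.e. We say that $S$ *drives* $C\subseteq[N]$ if some nonempty open $U\subseteq\mathbb R^S$ has two properties:

1. For $j\notin C$, the density $p_j(\cdot|z)$ is the same for all $z\in U$.
2. For every nonempty open $V\subseteq U$, the family $\{P_C(\cdot|z):z\in V\}$ is boundedly complete.

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose:*

- *iv (One-factor separation, both models): There is a conull set $\Omega\subseteq\mathbb R^N$ with the following property. If $y,\tilde y\in\Omega$ and $S,R\in\mathcal S$, and $\tilde y^i\ne y^i$ for at most one $i\in R$, then $g(y^S)=g(\tilde y^R)$ implies that $y^S$ and $\tilde y^R$ are the same state.*
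- *v (Sufficient variability, true model only): For some $\ell\le T-2$, there are $S_1,\dots,S_\ell\in\mathcal S$ and sets $C_0=\emptyset,C_1,\dots,C_\ell=[N]$ such that $|S_k\setminus C_{k-1}|\le1$ and $S_k$ drives $C_k$ for each $k$.*

*Then the models are component-wise equivalent.*

**Proof sketch** Suppose the models agree conditionally on the hidden values $y^{C_{k-1}}$. Given these values, supports that add at most one factor produce points and curves, which the other supports miss almost surely. Assumption iv then pairs almost every true state in $\mathbb R^{S_k}$ with a learned state that has the same future. Singleton readings show that paired states have the same transition law. Completeness now lets us condition on $y^{C_k}$. Appendix B.2 gives the proof.

**Remarks** Assumption iv compares states with only one free value, which is why it can hold in the plane. The learned model needs no variability assumption, sparsity constraint, or knowledge of $N$ or the graph. Some condition on $\hat g$ is unavoidable, since otherwise one could add a factor that does nothing.

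### 3.3 COMPONENT-WISE IDENTIFIABILITY UNDER ARBITRARY FEEDBACK

Assumption v can fail in familiar models, such as a linear Gaussian system in which every factor affects every other. We treat these by a different argument.

**Theorem 3.** *In addition to the assumptions of Theorem 1, suppose that $T\ge N+2$ and:*

- *vi (Gaussian innovations, both models): $f_i(z,\epsilon)=m_i(z)+\epsilon$, where the drift $m$ is $C^\infty$ on each stratum.*

*Write $m_R=(m_i)_{i\in R}$ and $G_R=(g,m_R)$. Call a state $R$-regular if $J_{m_R}$ has rank $|R|$ there.*

- *vii (Joint separation, both models): $G_{[N]}$ is injective outside a null set. For $1\le|R|<N$, the map $G_R$ is injective, outside a null set, on the $R$-regular states with at most $|R|+1$ active factors. Its Jacobian has rank at least $|R|+2$ at almost every other $R$-regular state.*
- *viii (Nondegenerate drift, true model only): The differences $m(z)-m(z')$, with $z,z'$ in a common singleton stratum, together span $\mathbb R^N$. There are $R_1,\dots,R_N\in\mathcal S$ with $|R_k|=k$ such that almost every state in $\mathbb R^{R_{k+1}}$ is $R_k$-regular for each $k<N$.*

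*Then the models are component-wise equivalent.*

**Proof sketch** If $s_{t+1}=R$, then $z_{t+1}$ is a noisy measurement of $m_R(z_t)$. Removing the noise supplies $|R|$ additional sensors at time $t$. Together with $x_t$, they resolve a support of size $|R|+1$. Likelihood ratios align its coordinates, and we repeat one step earlier. Appendix B.3 gives the proof.

**Remarks** Post-nonlinear transitions $\psi_i(m_i(z)+\epsilon)$, with smooth diffeomorphisms $\psi_i$, reduce to assumption vi by a change of coordinates.

Neither Theorem 2 nor Theorem 3 provides a deterministic encoder. With two sensors and three active factors, the current and past readings do not determine $z_t$. The natural target is its posterior.

**Corollary 1.** *(a) Theorems 1–3 remain true if $x_t=g(z_t)+\eta_t$, where the $\eta_t$ are i.i.d. $\mathcal N(0,\Sigma)$, independent of the latent process, and $\Sigma$ is unknown.*

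*(b) In Theorem 2 or 3, suppose also that the $N$ on/off sequences are mutually independent in both models. Then the joint law of $(z_{1:T},x_{1:T})$ is identified up to $h$. So is the posterior over supports and values.*

## 4 THE NUMBER OF SENSORS

In this section $\mathcal S=2^{[N]}$. Let $\bar z\in\mathbb R^N$ be the state $z$ with zeros in its missing coordinates. Consider

$$g(z)=g^0(z)+A\bar z,\qquad A\in\mathbb R^{K\times N}, \tag{3}$$

where $g^0$ is any map that is $C^2$ on each stratum and satisfies $|g_i^0(u)|=o(|u|)$ as $|u|\to\infty$.

Transitions *respect a graph* if each $p_i(\cdot|z)$ is an a.e. positive density that is an $L^1$-continuous function of $(\bar z^j)_{j\in\mathrm{Pa}(i)}$. We give these transitions the topology of locally uniform convergence. A *residual* set is one that contains a dense countable intersection of open sets.

**Theorem 4 (Two sensors suffice).** *Let $K\ge2$, and let $N$ be arbitrary.*

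*(a) For Lebesgue-almost every $A$, the map (3) satisfies iii and iv.*

*(b) Fix any directed graph with all self-loops. The chain in v exists, with $\ell=N$, for a residual set of the transitions that respect the graph.*

*(c) Suppose the graph has no cycles other than self-loops, and the transitions respect it. Let $p_i(u|z)\propto q_i(u)\exp\{m_i(\bar z)\tau_i(u)\}$, with $\tau_i$ Borel and injective, $m\in C^1$, and $\partial_i m_i(0)\ne0$ for all $i$. Then the chain in v exists with $\ell=N$.*

*(d) Let $f_i(z,\epsilon)=m_i(\bar z)+\epsilon$, where $m:\mathbb R^N\to\mathbb R^N$ is real-analytic and $\det J_m(0)\ne0$. Then viii holds, and vii holds for almost every $A$.*

Thus, in cases (b)–(d), for almost every $A$ and every $\pi$ satisfying ii, the law of $N+2$ readings of two sensors identifies $N$, $g$ and $P$ within the class of the corresponding theorem.

**Theorem 5 (One sensor does not).** *Let $K=1$ and $N\ge2$. Suppose $g$ is $C^1$, its gradient is nonzero a.e. on each stratum other than $\{\mathbf o\}$, and $g_1$ is onto. These conditions hold for almost every $A$ in Eq. 3. For $T\ge3$, some model with this $g$ satisfies i, ii and v, yet is observationally equivalent to a one-factor model satisfying i–iv.*

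**Remarks** Appendices B.5 and B.6 give the proofs. Together, the theorems show that two is the least number of sensors for which almost every mixing function works for all transitions satisfying v.

Intermittence is essential. The model $y_t=\bar z_{t-1}/2+\epsilon_t$, $x_t=A\bar z_t$ falls under (c) and (d). If all factors were always active, every rotation of the latent space would give an equivalent model, even with $A$ invertible.

## 5 CONCLUSION

For intermittent processes, the number of sensors needed for identification does not grow with the number of factors. The results have limits. Supports must be exogenous, and rest and singleton states must occur, so the constant supports allowed by Li et al. (2025) are not covered. The learned model must satisfy the stated conditions on $\hat g$. The proofs invert smoothing operators and may use rare support sequences, so they give no sample complexity bound.

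## REFERENCES

D. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics*, 2017.

K. Barański, Y. Gutman, and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.

G. Chen et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*, 2024.

B. Ehsandoust et al. Nonlinear blind source separation for sparse sources. *EUSIPCO*, 2016.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 2004.

S. Gao and B. Sick. Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461, 2026.

Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 2012.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

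E. Lehmann and J. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.

X. Li, K. Zhang, and Y. Zheng. Where latents belong and how they flow: Joint identification of structural roles. arXiv:2610.23074, 2026.

Y. Li et al. Identification of intermittent temporal latent process. *ICLR*, 2025. Submitted as *Learning representations of intermittent temporal latent process*.

W. Newey and J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 2003.

M. Puigt, A. Griffin, and A. Mouchtaris. Post-nonlinear sparse component analysis using single-source zones and functional data clustering. Preprint hal-00772690, 2012.

T. Sauer, J. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 1991.

D. Xu et al. A sparsity principle for partially observable causal representation learning. *ICML*, 2024.

W. Yao, G. Chen, and K. Zhang. Temporally disentangled representation learning. *NeurIPS*, 2022.

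## A NOTATION

Null sets in $\mathcal Z$ refer to Lebesgue measure on each stratum, with unit mass at $\mathbf o$. Every $z_t$ avoids any given null set almost surely. We shrink conull sets to $\sigma$-compact ones without comment. A continuous injection on a $\sigma$-compact set has a Borel image and a Borel inverse. The rank of a map means the rank of its Jacobian.

For a support sequence $a\in\mathcal S^k$ with $k<T$, let $L_a(z)$ be the law of $x_{k+1:T}$ given $s_{1:k}=a$ and $z_k=z$. Let $\Lambda_a(y)$ be its law given $s_{1:k}=a$ and $y_{k+1}=y$. Since supports and noises are independent, these laws are defined everywhere by

$$L_a(z)=\int\Lambda_a(y)\,P(dy|z),\qquad \Lambda_a(y)=\sum_{S\in\mathcal S}\pi(S|a)\,\delta_{g(y^S)}\otimes L_{aS}(y^S). \tag{4}$$

Here $aS$ appends $S$ to $a$, and the last factor is omitted when $k=T-1$. Hats denote the learned model.

## B PROOFS

**Lemma 1.** *Let $\Phi$ be a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^n$, with rank greater than $k$ a.e. If $Y\subseteq\mathbb R^n$ is a $C^1$ image of $\mathbb R^j$ with $0\le j\le k$, then $\Phi^{-1}(Y)$ is null.*

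**Proof:** Near a point of rank greater than $k$, some coordinate projection $q:\mathbb R^n\to\mathbb R^{k+1}$ makes $q\circ\Phi$ a submersion. The set $q(Y)$ is null, and submersions pull null sets back to null sets. Countably many such neighborhoods cover almost all of the domain. ∎

### B.1 PROOF OF THEOREM 1

**Step 1: the union of the curves.** By iii and Lemma 1, the only atom of $x_1$ is $g(\mathbf o)$. Hence $g(\mathbf o)=\hat g(\mathbf o)$. By the same lemma, in either model, states with two or more active factors put no mass on any given $C^1$ curve.

The set $\Gamma=\bigcup_i g_i(\mathbb R)$ is closed because the $g_i$ are proper, and so is $\hat\Gamma$. If $g_i(u)\notin\hat\Gamma$, then $g_i(I)$ misses $\hat\Gamma$ for an interval $I$ around $u$. The event $x_1\in g_i(I)\setminus\{g(\mathbf o)\}$ then has positive probability in the true model and zero probability in the learned one. This is impossible. By symmetry, $\Gamma=\hat\Gamma$.

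**Step 2: the individual curves.** Consider the map $(i,u)\mapsto(g_i(u),\mathbb Rg_i'(u))$, which records a point and its tangent line. It is continuous, injective and proper by iii. It is therefore a homeomorphism from $N$ disjoint lines onto its image.

The learned model gives the same image. To see this, fix $(i,u)$, take $u_n\to u$ with $u_n\ne u$, and write $g_i(u_n)=\hat g_{j_n}(v_n)$. By properness, along a subsequence $j_n=j$ and $v_n\to v$. Thus $g_i(u)=\hat g_j(v)$. The chords
$$g_i(u_n)-g_i(u)=\hat g_j(v_n)-\hat g_j(v)$$
are nonzero for large $n$. The lines they span converge to both $\mathbb Rg_i'(u)$ and $\mathbb R\hat g_j'(v)$, so these tangents agree. The reverse inclusion is symmetric.

Comparing connected components gives $\hat N=N$, a permutation $\sigma$, and homeomorphisms $h_i$ with $\hat g_{\sigma(i)}\circ h_i=g_i$. Locally, some coordinate of $\hat g_{\sigma(i)}$ has a $C^1$ inverse, so $h_i$ is $C^1$. The same argument applies to $h_i^{-1}$.

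*From now on we reparametrize the learned model by $h$, so that $\hat g_i=g_i$.* This preserves assumptions i–iv.

**Step 3: singleton states are observable.** At a crossing of the curves, $(u,v)\mapsto g_i(u)-g_j(v)$ has an injective derivative. Each crossing pair is therefore isolated, and there are countably many. Let $E_i$ be $g_i(\mathbb R)$ with the crossing points and $g(\mathbf o)$ removed. In both models, almost surely,

$$s_t=\emptyset\iff x_t=g(\mathbf o),\qquad s_t=\{i\}\iff x_t\in E_i, \tag{5}$$

and in the second case $z_t=g_i^{-1}(x_t)$.

**Lemma 2.** *If $a,b$ have length $k<T$ and $L_a(z)=\hat L_b(\hat z)$, then $P(\cdot|z)=\hat P(\cdot|\hat z)$.*

**Proof:** The event $x_{k+1}\in E_i$ has positive probability by ii. Conditionally on it, $g_i^{-1}(x_{k+1})$ has density $p_i(\cdot|z)$ under the first law and $\hat p_i(\cdot|\hat z)$ under the second. So all marginals agree, and both transitions are products. ∎

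**Step 4: transitions.** Lemma 2 with $k=0$ gives $P(\cdot|\mathbf o)=\hat P(\cdot|\mathbf o)$. Conditioning on the value of $x_1\in E_i$ gives $L_{\{i\}}(z)=\hat L_{\{i\}}(z)$ for a.e. $z\in\mathbb R^{\{i\}}$. Lemma 2 and continuity give $P(\cdot|z)=\hat P(\cdot|z)$ on this whole stratum. ∎

### B.2 PROOF OF THEOREM 2

We prove the following claim for $k=0,\dots,\ell$.

*Claim $F_k$. Let $a=(S_1,\dots,S_k)$. There are $b\in\hat{\mathcal S}^k$ and a law $\nu$ on $\mathbb R^{[N]\setminus C_k}$, with a.e. positive density, such that*

$$\int\Lambda_a(u,w)\,\nu(dw)=\int\hat\Lambda_b(u,w)\,\nu(dw)\quad\text{for a.e. }u\in\mathbb R^{C_k}. \tag{6}$$

Claim $F_0$ is observational equivalence, with $\nu=P(\cdot|\mathbf o)$. Assume $F_{k-1}$, with data $a,b,\nu$, and put $C=C_{k-1}$.

**Step 1: pairing states.** By Fubini, almost every $u$ satisfies Eq. 6 and has two further properties in both models. First, $(u,w)\in\Omega$ for a.e. $w$. Second, for every possible support $R$ with $|R\setminus C|\ge2$, the map $w\mapsto g((u,w)^R)$ has rank at least two a.e. Fix such a $u$.

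The left side of Eq. 6 is the law of a pair $(X,X^+)$ generated as follows. Draw $w\sim\nu$ and $R\sim\pi(\cdot|a)$ independently. Set $Z=(u,w)^R$ and $X=g(Z)$, and draw $X^+\sim L_{aR}(Z)$. The right side has the same description with hats.

Call $R$ *small* if $|R\setminus C|\le1$. Let $\Theta$ be the set of readings that either model can produce from this $u$ with a small support. It is a finite union of points and $C^1$ curves. By Lemma 1, in both models, almost surely $X\in\Theta$ exactly when $R$ is small.

By iv, $g$ is injective on
$$D=\{(u,w)^R:\ R\in\mathcal S\text{ small},\ (u,w)\in\Omega\},$$
and $\hat g$ is injective on the corresponding set $\hat D$. Hence, for almost every $x\in\Theta$ under the law of $X$, the conditional law of $X^+$ given $X=x$ has two expressions. It is the future law of the unique state in $D$ with reading $x$, and also that of the unique such state in $\hat D$.

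The support $S_k$ is small and has positive probability. So for a.e. $w$, the state $z=(u,w)^{S_k}$ satisfies

$$L_{aS_k}(z)=\hat L_{bR}(\hat z)\quad\text{for some }R\in\hat{\mathcal S}\text{ and }\hat z\in\mathbb R^R. \tag{7}$$

As this holds for almost every $u$, such states $z$ are dense in $\mathbb R^{S_k}$.

**Step 2: eliminating the learned state.** By Lemma 2, Eq. 7 implies $P(\cdot|z)=\hat P(\cdot|\hat z)$. Using Eq. 4, it becomes

$$\int\Lambda_{aS_k}(y)\,P(dy|z)=\int\hat\Lambda_{bR}(y)\,P(dy|z). \tag{8}$$

For fixed $R$, the solutions $z$ of Eq. 8 form a closed set, by i. These finitely many closed sets have dense union, so they cover $\mathbb R^{S_k}$. Let $U$ be the open set on which $S_k$ drives $C_k$. One of the closed sets contains a nonempty open $V\subseteq U$. Fix its $R$.

**Step 3: completeness.** For $z\in V$ we have $P(\cdot|z)=P_{C_k}(\cdot|z)\otimes\nu'$, with $\nu'$ independent of $z$. For a Borel set $B$ of future readings, define a bounded function on $\mathbb R^{C_k}$ by
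$$\phi_B(u)=\int\big[\Lambda_{aS_k}(u,w)(B)-\hat\Lambda_{bR}(u,w)(B)\big]\,\nu'(dw).$$
By Eq. 8, it integrates to zero against $P_{C_k}(\cdot|z)$ for all $z\in V$. Hence it vanishes a.e. Letting $B$ range over a countable generating algebra proves $F_k$.

**Step 4: conclusion.** Since $C_\ell=[N]$, Claim $F_\ell$ says that $\Lambda_a(y)=\hat\Lambda_b(y)$ for a.e. $y\in\mathbb R^N$. The first marginals give

$$\sum_{S\in\mathcal S}\pi(S|a)\,\delta_{g(y^S)}=\sum_{R\in\hat{\mathcal S}}\hat\pi(R|b)\,\delta_{\hat g(y^R)}. \tag{9}$$

If $R\ne S$, choose $i$ in their symmetric difference. One of $g(y^S)$ and $\hat g(y^R)$ does not depend on $y^i$. The other has a nonzero derivative in $y^i$ a.e. By Fubini and Lemma 1, they coincide only on a null set.

All weights in Eq. 9 are positive. It follows that $\hat{\mathcal S}=\mathcal S$ and that, for a.e. $y$, we have $g(y^S)=\hat g(y^S)$ for all $S$, with these atoms distinct. Conditioning on an atom gives $L_{aS}(y^S)=\hat L_{bS}(y^S)$. Since $\ell+1<T$, Lemma 2 gives $P(\cdot|y^S)=\hat P(\cdot|y^S)$. Continuity extends the equalities for $g$ and $P$ to every state. ∎

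### B.3 PROOF OF THEOREM 3

By Theorem 1 at the rest state, each monotone map $h_i$ sends one normal law of variance one to another. Hence $h_i(u)=\pm u+c_i$, and our reparametrization preserves vi and vii. Theorem 1 also gives $m=\hat m$ on singleton strata.

Truncate to $T=N+2$. Put $t_k=T+1-k$. In each model, let $\mathcal E_k$ be the event that $s_{t_j}=R_j$ for all $j\le k$. The law of a variable *on* an event means its unnormalized law restricted to that event.

*Claim $B_k$. The law of $(x_{1:t_k-1},z_{t_k})$ on $\mathcal E_k$ is the same in both models.*

Claim $B_1$ follows from Eq. 5. Assume $B_k$, and put $t=t_k-1\ge2$ and $R=R_k$. If $k<N$, let $S=R_{k+1}$. If $k=N$, let $S$ be any member of $\mathcal S$.

**Step 1: removing the noise.** On $\mathcal E_k$ we have $z_{t+1}=m_R(z_t)+\epsilon_{t+1}^R$. The noise is independent of $x_{1:t}$, $z_t$ and $\mathcal E_k$ jointly. Divide the Fourier transforms in $B_k$ by its nonvanishing characteristic function. This gives

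$$(x_{1:t-1},G_R(z_t))\ \text{ and }\ (x_{1:t-1},\hat G_R(\hat z_t))\ \text{ have the same law on }\mathcal E_k. \tag{10}$$

**Step 2: isolating $S$.** Let $D$ and $\hat D$ be $\sigma$-compact sets on which vii makes $G_R$ and $\hat G_R$ injective, each conull in the set of states specified there. We construct a Borel set $W\subseteq G_R(D\cap\mathbb R^S)$ with two properties:

1. $G_R$ maps almost all of $\mathbb R^S$ into $W$.
2. Up to null sets, $G_R^{-1}(W)\subseteq D$ and $\hat G_R^{-1}(W)\subseteq\hat D$.

If $k=N$, take $W=G_R(D\cap\mathbb R^S)$. If $k<N$, let $Q\subseteq\mathbb R^R$ be the set of values that $m_R$ or $\hat m_R$ takes at states that are not $R$-regular in the respective model. It is null by Sard's theorem. Take
$$W=G_R(D\cap\mathbb R^S)\setminus(\mathbb R^K\times Q).$$
Property 1 holds because $m_R$ is a submersion a.e. on $\mathbb R^S$. For property 2, every state mapped into $W$, in either model, is $R$-regular. Moreover, $W$ lies in a $C^1$ image of $\mathbb R^{k+1}$. By vii and Lemma 1, almost every such state has at most $k+1$ active factors, as required.

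Put $Y=\hat D\cap\hat G_R^{-1}(W)$, and define $H=(G_R|_D)^{-1}\circ\hat G_R:Y\to\mathbb R^S$. This map is injective, with a Borel inverse on its image. By Eq. 10,

$$\begin{gathered}\text{the law of }(x_{1:t-1},z_t)\text{ on }\mathcal E_k\cap\{s_t=S\}\text{ equals}\\ \text{the law of }(x_{1:t-1},H(\hat z_t))\text{ on }\mathcal E_k\cap\{\hat z_t\in Y\}.\end{gathered} \tag{11}$$

**Step 3: aligning coordinates.** Restrict Eq. 11 to the observable event that $s_1=\dots=s_{t-2}=\emptyset$ and $s_{t-1}=\{i\}$. On this event, $z_{t-1}=g_i^{-1}(x_{t-1})$ has law $p_i(\cdot|\mathbf o)$ in both models, whatever the later supports are. Condition on $z_{t-1}=z$ and put $\theta=m(z)$. Writing $\gamma_\theta^S=\mathcal N(\theta^S,I)$, we obtain

$$c\,\gamma_\theta^S=H_\#\Big(1_Y\sum_{S'\in\hat{\mathcal S}}c_{S'}\gamma_\theta^{S'}\Big). \tag{12}$$

The constants are probabilities of support sequences and do not depend on $z$. They are positive, by ii and because $B_k$ gives $\mathcal E_k$ positive probability in both models. Eq. 12 holds for a.e. $z\in\mathbb R^{\{i\}}$, and then for all such $z$ by continuity in total variation.

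Take $\theta=m(z)$ and $\theta'=m(z')$ from the same singleton stratum. Put $v=\theta-\theta'$ and $\mu=(\theta+\theta')/2$. The injection $H$ preserves likelihood ratios. Hence, for a.e. $\hat z\in Y\cap\mathbb R^{S'}$,
$$\sum_{j\in S}v^j\big(H(\hat z)^j-\mu^j\big)=\sum_{j\in S'}v^j\big(\hat z^j-\mu^j\big).$$
By viii, we can choose $N$ pairs whose vectors $v$ form a basis. The resulting linear system shows that, with missing coordinates set to zero, $H(\hat z)-\hat z$ is a.e. constant on $Y\cap\mathbb R^{S'}$. The constant is zero if $S'=S$.

Suppose $Y\cap\mathbb R^{S'}$ has positive measure. An index in $S'\setminus S$ would make a coordinate of $\hat z$ a.e. constant on this set, which is impossible. An index in $S\setminus S'$ would make the right side of Eq. 12 put mass on a hyperplane of $\mathbb R^S$, which is also impossible. Thus $S'=S$, and $H$ is the identity a.e. Eq. 12 now gives $S\in\hat{\mathcal S}$ and $Y=\mathbb R^S$ up to a null set.

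**Step 4: conclusion.** If $k<N$, Eq. 11 is now Claim $B_{k+1}$. If $k=N$, we have shown that $(g,m)=(\hat g,\hat m)$ a.e. on $\mathbb R^S$ for every $S\in\mathcal S$. By continuity, this holds everywhere on these strata. Finally, Eq. 11 gives $\mathcal E_N\cap\{s_t=S\}$ the same probability in both models. Summing over $S\in\mathcal S$ leaves no mass for other learned supports, so $\hat{\mathcal S}=\mathcal S$. ∎

### B.4 PROOF OF COROLLARY 1

(a) Suppose $v^\top\Sigma v<v^\top\hat\Sigma v$ for some $v$. Cancelling characteristic functions shows that the law of $v^\top g(z_1)$ is a convolution with a nondegenerate Gaussian. But this law has an atom at $v^\top g(\mathbf o)$, a contradiction. By symmetry, $\Sigma=\hat\Sigma$. Cancelling the common noise in the characteristic function of $x_{1:T}$ gives observational equivalence of the noiseless models.

(b) Let $\pi_i$ be the law of the on/off sequence of factor $i$. By Eq. 5, every sequence in $\{\emptyset,\{i\}\}^T$ has the same probability in both models. Dividing by the probability of the all-empty sequence identifies $\pi_i(e)/\pi_i(0)$ for every $e\in\{0,1\}^T$. This determines each $\pi_i$, and hence $\pi$. Together with $P$ and $g$, it determines the joint law. ∎

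### B.5 PROOF OF THEOREM 4

Write $A_i$ for the columns of $A$. Let $\mathcal Z^*$ be the conull set of states with no active coordinate equal to zero.

**Lemma 3.** *Let $K\ge2$ and $z\in\mathcal Z^*$. Let $M\subseteq\mathcal Z$ be a countable union of points and $C^1$ curves. For almost every $A$, no $z'\in M\cap\mathcal Z^*$ other than $z$ satisfies $g(z')=g(z)$.*

**Proof:** For such a $z'$, the vector $d=\bar z'-\bar z$ has some coordinate $d^i\ne0$, and
$$A_i=-\frac1{d^i}\Big(g^0(z')-g^0(z)+\sum_{j\ne i}d^jA_j\Big).$$
With the other columns fixed, the right side ranges over countably many points and $C^1$ curves. These are null in $\mathbb R^K$. Apply Fubini and take the union over $i$. ∎

Below we use Fubini to pass from "for each point, for almost every $A$" to "for almost every $A$, at almost every point". The exceptional sets are measurable, because they are projections of $\sigma$-compact sets.

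**Proof of (a).** Fix $y$ with no zero coordinate. The states $\tilde y^R$ allowed in iv lie on finitely many lines and points. Lemma 3 and Fubini give iv, with $\Omega$ inside the set of vectors with no zero coordinate.

At a fixed state, the columns of $J_g$ are translates of the $A_i$, so they are pairwise independent for almost every $A$. Fubini gives the first part of iii. The curve $g_i$ is proper if $A_i\ne0$. Its derivative vanishes somewhere only if $-A_i$ lies on the $C^1$ curve $(g_i^0)'(\mathbb R)$, which is null.

It remains to treat crossings. The equation $g_i(u)=g_j(v)$ can be written as $A_i=\chi(u,v)$, where
$$\chi=-\frac{g_i^0(u)-g_i^0(v)}{u-v}\quad(i=j,\ u\ne v),\qquad \chi=\frac{g_j(v)-g_i^0(u)}u\quad(i\ne j,\ u\ne0).$$
Neither map depends on $A_i$. At a solution, $\partial_u\chi$ and $\partial_v\chi$ are $g_i'(u)$ and $g_j'(v)$ times nonzero scalars. Dependent tangents therefore make $A_i$ a critical value of $\chi$. By Sard's theorem, which applies to $C^1$ maps here because $K\ge2$, these values are null. The case $i\ne j$, $v\ne0$ is symmetric. For $u=v=0$, the vectors $g_i'(0)$ and $g_j'(0)$ are independent for almost every $A$. ∎

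**Lemma 4.** *Fix any directed graph. For a residual set of the transitions that respect it, every support $S$ with a nonempty set $C$ of children drives $C$, with $U=\mathbb R^S$.*

**Proof:** Let $\mathcal D$ be the set of a.e. positive densities on $\mathbb R$. It is a $G_\delta$ subset of $L^1$, because
$$p\mapsto|\{p>0\}\cap[-n,n]|=\sup_k\int_{-n}^n\min(kp,1)$$
is lower semicontinuous on densities. The space of transitions, $\prod_i C(\mathbb R^{\mathrm{Pa}(i)},\mathcal D)$, is thus completely metrizable.

The transition densities of factors outside $C$ are constant on $\mathbb R^S$. Fix a rational ball $V\subseteq\mathbb R^S$, an integer $n$, and $q=\bigotimes_{i\in C}q_i$ with each $q_i$ in a countable dense subset of $\mathcal D$. Let $\mathcal O$ be the set of transitions for which $q$ has $L^1$ distance less than $1/n$ from the span of $\{P_C(\cdot|z):z\in V\}$. This set is open.

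To show that it is dense, fix any transitions and a point $z_*\in V$. For $i\in C$, put $\lambda=\max_{j\in\mathrm{Pa}(i)}|\bar z^j-\bar z_*^j|$. For $\delta<1/2$, let $\kappa=\kappa(\lambda)\in[0,1]$ be continuous, equal to one for $\lambda\le\delta$ and zero for $\lambda\ge2\delta$. Replace $p_i(\cdot|z)$ by
$$(1-\kappa)\,p_i(\cdot|z)+\kappa\big[(1-\lambda)\,p_i(\cdot|z_*)+\lambda q_i\big].$$
The change tends to zero uniformly as $\delta\to0$. At $z=z_*+u(1,\dots,1)\in\mathbb R^S$, with $u>0$ small, the new $P_C$ equals
$$\bigotimes_{i\in C}\big[(1-u)\,p_i(\cdot|z_*)+uq_i\big].$$
This is a polynomial in $u$. By interpolation, its value $q$ at $u=1$ is a linear combination of its values at small $u$. So the new transitions lie in $\mathcal O$.

Intersect these countably many sets $\mathcal O$, over all $S$, and apply Baire's theorem. The products $q$ span a dense subspace of $L^1(\mathbb R^C)$. On the intersection, each family $\{P_C(\cdot|z):z\in V\}$ therefore has dense span, which implies bounded completeness. ∎

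**Proof of (b).** Take $S_k=[k]$, and let $C_k$ be its set of children. Self-loops give $C_k\supseteq[k]$. Hence $|S_k\setminus C_{k-1}|\le1$ and $C_N=[N]$. Apply Lemma 4. ∎

**Proof of (c).** Number the factors so that every edge $j\to i$ has $i\le j$, and take $S_k=C_k=[k]$. No factor outside $[k]$ has a parent in $[k]$. On $\mathbb R^{[k]}$, the Jacobian of $m_{[k]}$ is triangular, and it is nonsingular on a neighborhood $U$ of zero. So each nonempty open $V\subseteq U$ gives an open set of natural parameters.

The natural statistic of an exponential family is complete whenever the parameter set contains a nonempty open set (Lehmann & Romano, 2005, Theorem 4.3.1). Here the statistic is a Borel injection, so every bounded Borel function of $y^{[k]}$ is a bounded Borel function of the statistic. Thus $[k]$ drives $[k]$. ∎

**Proof of (d).** The columns of $J_m(0)$ are limits of rescaled differences along singleton strata, so those differences span $\mathbb R^N$. Put $R_N=[N]$. Given $R_{k+1}$, the corresponding columns of $J_m(0)$ have rank $k+1$. Let $R_k$ index $k$ independent rows of that submatrix. An analytic minor that is nonzero at the origin of a stratum is nonzero a.e. on it. This proves viii. It also shows that $m$ is an immersion a.e. on every stratum.

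We turn to vii. At an $R$-regular state with at least $|R|+2$ active factors, $\ker J_{m_R}$ has dimension at least two. For almost every $A$, the restriction of $J_g$ to this kernel has rank at least two. Then $G_R$ has rank at least $|R|+2$, and Fubini gives the rank condition.

Among the $R$-regular states with at most $|R|+1$ active factors, every level set of $m_R$ is a countable union of points and smooth curves. Among the states where $m$ is an immersion, every level set of $m$ is countable. Apply Lemma 3 to the level set through each state, and then Fubini. This gives both injectivity conditions. ∎

### B.6 PROOF OF THEOREM 5

For Eq. 3, the gradient condition holds for almost every $A$ by Fubini, and $g_1$ is onto whenever $A_1\ne0$.

Apply Lemma 4 to the graph with $\mathrm{Pa}(i)=\{1\}$ for all $i$. It gives continuous families of a.e. positive densities $q_i(\cdot|x)$, $x\in\mathbb R$, whose product is boundedly complete over every open interval of $x$. Set $p_i(\cdot|z)=q_i(\cdot|g(z))$, and draw the supports independently and uniformly. Assumptions i and ii hold. On an interval where $g_1'\ne0$, the support $\{1\}$ drives $[N]$, so v holds with $\ell=1$.

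The readings form a Markov chain started at $g(\mathbf o)$, with a kernel of the form
$$2^{-N}\delta_{g(\mathbf o)}+(1-2^{-N})\,\rho(\cdot|x).$$
The law $\rho(\cdot|x)$ has a density, because $g$ is a submersion a.e. away from rest. It depends continuously on $x$ in $L^1$, because push-forward does not increase total variation. It is positive a.e., because $g_1$ is onto and maps null sets to null sets.

Now take a single factor that is active independently at each step with probability $1-2^{-N}$. Set $\hat g(\mathbf o)=g(\mathbf o)$, $\hat g_1(u)=u$, and $\hat p_1(\cdot|\hat z)=\rho(\cdot|\hat g(\hat z))$. This model satisfies i–iv, with $\Omega=\mathbb R\setminus\{g(\mathbf o)\}$, and it produces the same Markov chain. ∎
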